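# A SHORT CONVERGENCE PROOF FOR A REGULARIZED SPLIT COMMON FIXED POINT SCHEME WITH A UNIFORMLY LIPSCHITZIAN ASYMPTOTICALLY DEMICONTRACTIVE MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the strong convergence theorem of Mewomo and Taiwo for the split common fixed point problem of an asymptotically demicontractive mapping $U$ and a demimetric mapping $T$. The proof rests on one recursive inequality. It needs no boundedness lemma, no division into cases, and no summability condition on the asymptotic constants. We assume that $U$ is uniformly Lipschitzian. The original proof uses this hypothesis, although the original statement omits it, and we show by an example in the plane that the statement is false without it.

**Keywords.** Split common fixed point problem, asymptotically demicontractive mapping, demimetric mapping, strong convergence.

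**2020 Mathematics Subject Classification.** 47H09, 47J25, 65J15.

## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces, and let $A:E_1\to E_2$ be a bounded linear operator with adjoint $A^*$. We write $Fix(S)$ for the fixed point set of a mapping $S$ and $I$ for the identity. Given $U:E_1\to E_1$ and $T:E_2\to E_2$, the *split common fixed point problem* (SCFP) asks for a point of

$$\Gamma=\{x\in Fix(U): Ax\in Fix(T)\}. \tag{1.1}$$

The problem goes back to Censor and Segal [1]. When $U$ and $T$ are metric projections, it is the *split feasibility problem* (SFP) of Censor and Elfving [2].

Tang *et al.* [3] considered the SCFP for a 2-uniformly smooth space $E_1$ with a small smoothness constant. Chidume [4] later pointed out that a constant of at most $1/\sqrt2$ leaves only Hilbert spaces. With this bound on the constant of $E_1$, and with $E_2$ any smooth Banach space, Mewomo and Taiwo [5] studied the scheme

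$$\begin{cases} y_n=x_n-\gamma_nJ_1^{-1}A^*J_2(I-T)Ax_n,\\ w_n=\alpha_nf(x_n)+(1-\alpha_n)y_n,\\ x_{n+1}=(1-\tau)w_n+\tau U^nw_n,\quad n\ge1.\end{cases} \tag{1.2}$$

Here $U$ is asymptotically demicontractive, $T$ is demimetric, $J_1$ and $J_2$ are the duality mappings, and $f$ is a contraction, as in the viscosity method of Moudafi [6]. Their main result [5, Theorem 3.1] asserts that $\{x_n\}$ converges strongly to the solution of a variational inequality over $\Gamma$.

The proof in [5], which is the only one known to us, first shows that the iterates are bounded. It then treats two cases, the second by the lemma of Maingé [7]. Its key estimate [5, (3.18)] passes from $U^n$ to $U$ and has two requirements. First, $U$ must be uniformly Lipschitzian, which is invoked there but is not among the listed assumptions. Second, the residual $\|w_n-U^nw_n\|$ must be small at two consecutive indices. In the second case, the argument supplies this at the selected indices, but not at their predecessors.

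For schemes without powers of $U$, the case distinction can be avoided. Saejung and Yotkaew [8] absorbed it into a lemma on real sequences. Another known device is to divide the residual by $\alpha_n$ and include it in the error term of the recursion. The closest version that we know is due to Sulaver [9, Lemma 2.2 and Theorem 4.1], who applied it to a split problem for demicontractive mappings after proving boundedness. These arguments also control the residual only at the selected indices.

Motivated by these works, we apply the latter device to

$$V_n=\|x_n-x^*\|^2+2c\,r_{n-1},$$

where $x^*$ is the expected limit, $r_{n-1}$ is the squared residual of the previous step, and $c>0$. Such terms are familiar from the analysis of inertial methods; see, e.g., Alvarez and Attouch [10]. We also keep a multiple of $\|x_n-x^*\|^2$ in the error term. A single inequality then gives boundedness and both consecutive residuals at exactly the indices where they are needed. This proves the theorem of [5] for uniformly Lipschitzian $U$, without the summability condition imposed there, and includes the existence of $x^*$.

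Section 2 contains the definitions, an example, and two elementary lemmas. In Section 3, we prove the theorem, show that the Lipschitz hypothesis cannot be deleted, and record some consequences. Section 4 is a brief conclusion.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Let $E$ be a smooth real Banach space. Its *normalized duality mapping* $J$ assigns to $x\in E$ the unique $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. As in [5], the *smoothness constant* of a 2-uniformly smooth space is the constant $t$ in the inequality

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2t^2\|y\|^2,\qquad x,y\in E. \tag{2.1}$$

A mapping $S:E\to E$ is called:

(i) *uniformly $L$-Lipschitzian* if $\|S^nx-S^ny\|\le L\|x-y\|$ for all $x,y\in E$ and $n\ge1$;

(ii) *$\kappa$-asymptotically demicontractive*, where $\kappa<1$, with sequence $\{\kappa_n\}\subset[1,\infty)$, $\kappa_n\to1$, if $Fix(S)\ne\emptyset$ and, for all $x\in E$, $p\in Fix(S)$, and $n\ge1$,

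$$2\langle x-S^nx,J(x-p)\rangle\ge(1-\kappa)\|x-S^nx\|^2-(\kappa_n^2-1)\|x-p\|^2; \tag{2.2}$$

(iii) *$\beta$-demimetric*, where $\beta<1$, if $Fix(S)\ne\emptyset$ and, for all $x\in E$ and $p\in Fix(S)$,

$$2\langle x-p,J(x-Sx)\rangle\ge(1-\beta)\|x-Sx\|^2. \tag{2.3}$$

When $0\le\beta<1$, a mapping as in (iii) is also called *$\beta$-demicontractive*. We say that $I-S$ is *demiclosed at $0$* if $z_k\rightharpoonup z$ and $z_k-Sz_k\to0$ imply $Sz=z$.

For a nonempty closed convex subset $C$ of a Hilbert space, the metric projection $P_C$ is nonexpansive. The point $P_Cx$ is the unique $p\in C$ such that $\langle x-p,z-p\rangle\le0$ for all $z\in C$.

The following example is used only in Remark 3.1.

**Example 2.1.** Regard $\mathbb C$ as the Euclidean plane, and put $\rho_n=\frac{n-1}{n+1}$. Define $\phi:[0,\infty)\to[\frac{2\pi}3,\pi]$ by

$$\phi(\rho_n)=\frac{2\pi\lfloor n/2\rfloor}{n}\quad(n\ge2),$$

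with $\phi$ affine on each $[\rho_n,\rho_{n+1}]$, $n\ge2$, and equal to $\pi$ on $[0,\rho_2]\cup[1,\infty)$. Since $\phi(\rho_n)\to\pi$, the mapping $Uz=e^{i\phi(|z|)}z$ is continuous.

We have $|z-Uz|\ge\sqrt3|z|$, so $Fix(U)=\{0\}$ and $I-U$ is demiclosed at $0$. Since $U^nz=e^{in\phi(|z|)}z$ has the same modulus as $z$, we get $2\langle z-U^nz,z\rangle=|z-U^nz|^2$. Thus $U$ is $0$-asymptotically demicontractive with $\kappa_n=1$. Finally, $U^n\rho_n=\rho_n$ for every $n\ge1$.

Both of the next lemmas are known. We include their proofs.

**Lemma 2.1** (cf. [4]). *If (2.1) holds with $0<t\le1/\sqrt2$, then $E$ is a Hilbert space.*

*Proof.* Adding (2.1) for $y$ and $-y$ gives $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. Applying this to the pair $x+y$, $x-y$ gives the reverse inequality. So the norm satisfies the parallelogram law, and it comes from an inner product by the Jordan–von Neumann theorem [11]. $\square$

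**Lemma 2.2** ([12]). *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-s_n)V_n+s_n\eta_n$ for all large $n$, where $s_n\in[0,1]$, $\sum s_n=\infty$, and $\limsup\eta_n\le0$. Then $V_n\to0$.*

*Proof.* Let $\varepsilon>0$, and write $u_+=\max\{u,0\}$. For all large $n$, we have $(V_{n+1}-\varepsilon)_+\le(1-s_n)(V_n-\varepsilon)_+$. Since $\sum s_n=\infty$, it follows that $(V_n-\varepsilon)_+\to0$. $\square$

## 3. Main Results

We begin with the assumptions for this section.

Let $E_1$ be a 2-uniformly smooth real Banach space with smoothness constant $0<t\le1/\sqrt2$, and let $E_2$ be a smooth real Banach space. Let $A:E_1\to E_2$ be bounded and linear, and let $f:E_1\to E_1$ be a contraction with constant $\nu\in(0,1)$. Let $U:E_1\to E_1$ be $\kappa$-asymptotically demicontractive with sequence $\{\kappa_n\}$, and let $T:E_2\to E_2$ be $\beta$-demimetric. Suppose that $I-U$ and $I-T$ are demiclosed at $0$ and that $\Gamma\ne\emptyset$. Starting from any $x_1\in E_1$, generate $\{x_n\}$, $\{y_n\}$, and $\{w_n\}$ by (1.2). Write

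$$d_n=\|(I-T)Ax_n\|,\qquad v_n=A^*J_2(I-T)Ax_n,$$

and suppose that:

(a) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;

(b) $0<\tau<1-\kappa$;

(c) $\kappa_n^2-1=o(\alpha_n)$;

(d) for some $\mu\in(2\beta-1,1)$, $\ \gamma_n=\dfrac{(1-\mu)d_n^2}{2\|v_n\|^2}$ if $d_n\ne0$, and $\gamma_n=0$ otherwise.

By Lemma 2.1, $E_1$ is a Hilbert space. We identify it with its dual, so that $J_1=I$. In particular, the uniform convexity of $E_1$ and the weak sequential continuity of $J_1$, both assumed in [5], are automatic. The further assumption $\sum(\kappa_n^2-1)<\infty$ of [5] will not be needed.

For $p\in\Gamma$, (2.3) gives

$$2\langle x_n-p,v_n\rangle\ge(1-\beta)d_n^2. \tag{3.1}$$

Hence $v_n\ne0$ whenever $d_n\ne0$, and the scheme is well defined. We first identify its limit by a standard argument.

**Lemma 3.1.** *There is exactly one $x^*\in\Gamma$ such that*

$$\langle f(x^*)-x^*,J_1(z-x^*)\rangle\le0\quad\text{for all }z\in\Gamma. \tag{3.2}$$

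*Proof.* The set $\Gamma$ is closed by demiclosedness and the continuity of $A$. Let $z=\lambda p+(1-\lambda)q$ with $p,q\in\Gamma$ and $\lambda\in[0,1]$. Write (2.2) at $z$ for $p$ and for $q$, and average with weights $\lambda$ and $1-\lambda$. Do the same with (2.3) at $Az$ for $Ap$ and $Aq$. The left-hand sides cancel, so

$$(1-\kappa)\|z-U^nz\|^2\le(\kappa_n^2-1)\|p-q\|^2\to0\qquad\text{and}\qquad TAz=Az.$$

Thus $U^nz\to z$ and $(I-U)U^nz\to0$, and demiclosedness gives $Uz=z$. Hence $\Gamma$ is convex. Now (3.2) says that $x^*=P_\Gamma f(x^*)$, and the contraction $P_\Gamma f$ has exactly one fixed point. $\square$

**Theorem 3.1.** *Under the assumptions above, let $U$ be uniformly $L$-Lipschitzian. Then $\{x_n\}$ converges strongly to the unique solution $x^*\in\Gamma$ of (3.2).*

*Proof.* Put $g=f(x^*)-x^*$, $\delta_n=1+\tau(\kappa_n^2-1)$, and

$$a_n=\|x_n-x^*\|^2,\qquad b_n=2\delta_n\langle g,w_n-x^*\rangle,\qquad r_n=\|y_n-x_n\|^2+\|w_n-U^nw_n\|^2.$$

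We start with the usual estimates for the three lines of (1.2), which have counterparts in [5]. By (d) and $\|v_n\|\le\|A\|d_n$,

$$2\|y_n-x_n\|^2=(1-\mu)\gamma_nd_n^2,\qquad(1-\mu)d_n\le2\|A\|\,\|y_n-x_n\|. \tag{3.3}$$

Expanding the squares, and using (3.1) and (3.3) for the first and (2.2) for the second, we obtain

$$\|y_n-x^*\|^2\le a_n-c_1\|y_n-x_n\|^2,\qquad a_{n+1}\le\delta_n\|w_n-x^*\|^2-c_2\|w_n-U^nw_n\|^2, \tag{3.4}$$

where $c_1=\frac{1+\mu-2\beta}{1-\mu}>0$ and $c_2=\tau(1-\kappa-\tau)>0$. Next, $w_n-x^*=u_n+\alpha_ng$, where

$$u_n=\alpha_n(f(x_n)-f(x^*))+(1-\alpha_n)(y_n-x^*).$$

By (3.4), $\|u_n\|\le\sqrt{a_n}$, so $\|w_n-x^*\|\le\sqrt{a_n}+\|g\|$. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ and the convexity of $\|\cdot\|^2$ also give

$$\|w_n-x^*\|^2\le\alpha_n\nu^2a_n+(1-\alpha_n)\|y_n-x^*\|^2+2\alpha_n\langle g,w_n-x^*\rangle. \tag{3.5}$$

Let $\sigma=(1-\nu^2)/3$ and $c=\min\{c_1,c_2\}/6$. By (a) and (c), for all large $n$ we have $\delta_n(1-\alpha_n)\ge\frac12$ and $\delta_n(1-3\sigma\alpha_n)\le1-2\sigma\alpha_n$. For these $n$, (3.4) and (3.5) yield

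$$a_{n+1}+3c\,r_n\le(1-2\sigma\alpha_n)a_n+\alpha_nb_n.$$

Now set $V_n=a_n+2c\,r_{n-1}$ for $n\ge2$. Since $2(1-\sigma\alpha_n)\ge1$, the last inequality implies

$$V_{n+1}\le(1-\sigma\alpha_n)V_n+\alpha_n\theta_n,\qquad\text{where}\quad\theta_n=b_n-\sigma a_n-c\,\frac{r_n+r_{n-1}}{\alpha_n}. \tag{3.6}$$

By Lemma 2.2, with $s_n=\sigma\alpha_n$ and $\eta_n=\theta_n/\sigma$, it suffices to show that $\limsup\theta_n\le0$.

Suppose instead that $\theta_n\ge\varepsilon>0$ for all $n$ in an infinite set $N$. All limits below are taken along $N$. For $n\in N$,

$$\varepsilon+\sigma a_n+c\,\frac{r_n+r_{n-1}}{\alpha_n}\le b_n\le2\delta_n\|g\|\big(\sqrt{a_n}+\|g\|\big). \tag{3.7}$$

The left side grows linearly in $a_n$ and the right side only as $\sqrt{a_n}$, so $\{x_n\}_{n\in N}$ is bounded. Then (3.7) gives $r_n+r_{n-1}=O(\alpha_n)\to0$. Consequently, $d_n\to0$ by (3.3), and

$$\begin{aligned}w_n-x_n&=\alpha_n(f(x_n)-x_n)+(1-\alpha_n)(y_n-x_n)\to0,\\ x_n-w_{n-1}&=\tau(U^{n-1}w_{n-1}-w_{n-1})\to0.\end{aligned}$$

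So each of $w_n$, $U^nw_n$, $w_{n-1}$, and $U^{n-1}w_{n-1}$ lies within $o(1)$ of $x_n$. Inserting $U^nw_n$ and $U^nw_{n-1}$, in the manner of Schu [13] and [5, (3.18)], we find

$$\|x_n-Ux_n\|\le\|x_n-U^nw_n\|+L\|w_n-w_{n-1}\|+L\|U^{n-1}w_{n-1}-x_n\|\to0. \tag{3.8}$$

Shrink $N$ so that $x_n\rightharpoonup z$. Then $Ax_n\rightharpoonup Az$, and the demiclosedness of $I-U$ and $I-T$ gives $z\in\Gamma$. Since $w_n\rightharpoonup z$ as well, (3.7) and (3.2) give

$$\varepsilon\le\lim b_n=2\langle g,z-x^*\rangle\le0.$$

This contradiction completes the proof. $\square$

**Remark 3.1.** Read literally, without the Lipschitz hypothesis used in its proof, [5, Theorem 3.1] is false, even for continuous $U$. Take $E_1=E_2=\mathbb C$, $A=T=I$, and $U$ as in Example 2.1. Choose

$$f\equiv1,\qquad\alpha_n=\frac1{n+1},\qquad\tau=\frac12,\qquad\beta=\mu=0,\qquad x_1=-1.$$

All the assumptions listed in [5] hold, with $\Gamma=\{0\}$ and $y_n=x_n$. If $x_n=1-\frac2n$, which is true for $n=1$, then

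$$w_n=\frac1{n+1}+\frac{n-2}{n+1}=\rho_n.$$

Since $U^n\rho_n=\rho_n$, it follows that $x_{n+1}=\rho_n=1-\frac2{n+1}$. By induction, $x_n\to1\notin\Gamma$.

**Remark 3.2.** The Lipschitz hypothesis enters only in (3.8). It can therefore be replaced by the condition that $x_n-Ux_n\to0$ along every infinite set of indices on which $\{x_n\}$ is bounded and $r_n+r_{n-1}\to0$. This condition is also necessary for $x_n\to x^*$. Indeed, with $e_n=\|x_n-Ux_n\|$, inequality (2.2) for the first power of $U$ gives

$$(1-\kappa)e_n^2\le2e_n\sqrt{a_n}+(\kappa_1^2-1)a_n,$$

so $a_n\to0$ forces $e_n\to0$.

We turn to the consequences drawn in [5]. For uniformly Lipschitzian $U$, Corollaries 3.1 and 3.2 there are special cases of Theorem 3.1. Corollary 3.3 there involves no powers of $U$ and needs no Lipschitz hypothesis.

**Corollary 3.1.** *In the assumptions at the start of this section, let $U$ be $\kappa$-demicontractive instead of asymptotically demicontractive, omit (c), and replace $U^n$ by $U$ in (1.2). Then $\{x_n\}$ converges strongly to the unique solution of (3.2).*

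*Proof.* Since $E_1$ is a Hilbert space, (2.2) holds with $U$ in place of its $n$th power and with $\kappa_n=1$. Make these replacements in the proofs above. In Lemma 3.1, averaging gives $Uz=z$ directly. In Theorem 3.1, omit (3.8): along $N$ we have $w_n-Uw_n\to0$ and $w_n\rightharpoonup z$, which already give $z\in Fix(U)$. $\square$

**Split Feasibility Problem.** Let $C$ and $Q$ be closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. With $U=P_C$ and $T=P_Q$, the set (1.1) becomes $\Gamma=C\cap A^{-1}(Q)$. The following result contains [5, Theorem 3.2].

**Theorem 3.2.** *Suppose that $C\cap A^{-1}(Q)\ne\emptyset$ and that $f:H_1\to H_1$ is a contraction. Let (a) hold, let $0<\tau<2$, and define $\gamma_n$ as in (d) with $-3<\mu<1$. Then the sequence generated by (1.2) with $U=P_C$ and $T=P_Q$ converges strongly to the unique solution of (3.2).*

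*Proof.* We have $P_C^n=P_C$, so $P_C$ is uniformly $1$-Lipschitzian. Also, $\langle x-P_Cx,x-p\rangle\ge\|x-P_Cx\|^2$ for $p\in C$, and likewise for $P_Q$. Thus (2.2) and (2.3) hold with $\kappa=\beta=-1$ and $\kappa_n=1$. Since $C$ and $Q$ are weakly closed, $I-P_C$ and $I-P_Q$ are demiclosed at $0$. Theorem 3.1 applies. $\square$

## 4. Conclusion

We derived the convergence theorem of Mewomo and Taiwo, for uniformly Lipschitzian $U$, from the single recursion (3.6). This recursion replaces the boundedness lemma, the two cases, and Maingé's lemma, and it makes the condition $\sum(\kappa_n^2-1)<\infty$ unnecessary. We also showed that the Lipschitz hypothesis, which the original proof uses, cannot be left out of the statement.

## REFERENCES

[1] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009), 587-600.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994), 221-239.

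[3] J. Tang, S. Chang, L. Wang, X. Wang, On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces, J. Inequal. Appl. 2015 (2015), 305.

[4] C.E. Chidume, Remarks on a recent paper titled: "On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces", J. Inequal. Appl. 2021 (2021), 47.

[5] O.T. Mewomo, A. Taiwo, A regularized scheme for the split common fixed point problem of asymptotically demicontractive and demimetric mappings in Banach spaces, Appl. Set-Valued Anal. Optim. 6 (2024), 87-101.

[6] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46-55.

[7] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899-912.

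[8] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742-750.

[9] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, preprint (2026), arXiv:2612.09454.

[10] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3-11.

[11] P. Jordan, J. von Neumann, On inner products in linear, metric spaces, Ann. of Math. 36 (1935), 719-723.

[12] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240-256.

[13] J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, J. Math. Anal. Appl. 158 (1991), 407-413.
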